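\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{Directed Chain Generators: Indistinguishable and Independent Samples\\ in a Bounded Number of Steps, Except in Dimension One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

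\begin{abstract}
Synthetic time series should resemble real data without being copies of them. Directed chain GANs pursue both goals with one SDE that has no hidden state: it is fed a real path, and then repeatedly its own output. In this paper, we determine how the number of repetitions must grow with the accuracy. Accuracy and independence are both measured in total variation on path space, that is, against all discriminators. The target can be any law that is absolutely continuous with respect to Wiener measure. In dimension $N\ge3$, for every $\eps>0$ there is a generator with smooth drift and additive noise that preserves the target up to $\eps$ and whose output is $\eps$-independent of its input after \emph{two} steps. This number is optimal. Four steps suffice for $N=2$. In both cases, two more steps recover the target from every input path. For $N=1$ no fixed number suffices, whatever the drift and diffusion coefficients: the worst-case number of steps is of exact order $1/\eps$. The construction stores the history of a node in its position relative to its neighbor, and a quantitative Burke theorem shows that this memory is almost invisible in the law of the node.
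\end{abstract}

\section{INTRODUCTION}

Generative models for time series are used when real data are scarce or cannot be released. Such data usually have memory: the mode that a path enters early affects its behavior much later. Neural SDEs \citep{kidger} keep this memory in a hidden state. The directed chain GANs (DC-GANs) of \citet{min} have no hidden state. Their coefficients see only the current value of the generated path and of one neighboring path. The generator is trained so that a real neighbor yields an output with the law of the data. Since this output depends on the real path, it is fed back as the next neighbor, nine times in all in the reported experiments.

The method therefore rests on two expectations: that the neighbor can replace a hidden state, and that a short walk along the chain removes the dependence on the data. These pull in opposite directions. Given its neighbor, a node is a Markov process, so all its memory has to come from dependence between nodes. The results of \citet{min} do not resolve this conflict. Their expressivity theorem concerns one-time marginals of Markovian SDEs. Their bound $c^n/n!$ on the dependence after $n$ steps has a constant $c$ that grows with the Lipschitz constants of the coefficients, so it gives no control of a fixed number of steps as the fit improves.

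\paragraph{Contribution.}
We prove that both expectations can be met together in every dimension $N\ge2$ (Theorem~\ref{thm:main}). The number of steps depends neither on the target nor on the accuracy, the noise is a fixed additive Brownian motion, and the error is measured in total variation. For $N\ge3$ the optimal number of steps is exactly two.

We prove that they cannot be met together for $N=1$ (Theorem~\ref{thm:one}). There are multimodal laws for which every accurate generator passes the mode of its input along the chain, up to a fixed relabeling, for order $1/\eps$ steps. A second construction shows that this order is sharp.

As a consequence, we identify the total variation closure of the laws of directed chain SDEs with additive noise (Section~\ref{sec:examples}). It contains laws that are almost singular to every Markov process.

\paragraph{Related Literature.}
Directed chain SDEs were introduced by \citet{detering}, and \citet{ichiba} treated general coefficients and the smoothness of densities. For other generators, \citet{tzen} approximate terminal laws by diffusions with neural drift, and \citet{kwossek} approximate Markovian SDEs by neural SDEs. Recent universality theorems for path-dependent targets give the model a memory of growing size. \citet{berndt} use a hidden state and obtain Wasserstein approximation, and \citet{kratsios} give the network access to past Brownian samples. Here the state dimension is that of the data, and the input and output must have nearly the same law.

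Our proofs borrow several ideas. That a diffusion attracted to a Brownian motion can itself be a Brownian motion, when their gap is in equilibrium, is a form of the theorem of \citet{burke}; see \citet{oy} and, for general potentials, \citet{oo}. It is an instance of intertwining \citep{rogers,diaconis,budway}. We have to create the equilibrium from independent initial values. We bound the cost of doing so by a transport action \citep{bb}, as in the finite-time Landauer principle of \citet{aurell}. We also use the drift of \citet{follmer} and the one-time pad of \citet{shannon}. The lower bound starts from the fact that scalar solutions cannot cross, which also constrains limits of scalar diffusions \citep{lowther} and neural ODEs \citep{dupont}.

\section{DIRECTED CHAIN SDEs AND TOTAL VARIATION}

Paths belong to $C([0,T],\RR^N)$. We write $X_n$ for the $n$-th node of the chain and $X_n^i(t)$ for its $i$-th coordinate at time $t$. We put $\|\nu-\nu'\|=\sup_E|\nu(E)-\nu'(E)|$. Wiener measure started at the point $z$, or with initial law $\mu_0$, is denoted by $W_z$ or $W_{\mu_0}$.

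\subsection{Directed Chain Generators}

\begin{defn}[Generator]
Let $V_0,V_1$ be measurable, and Lipschitz with linear growth in the space variables, uniformly in time. The associated generator is the Markov kernel $K$ on path space for which $K(y,\cdot)$ is the law of the solution of
\begin{equation}\label{eq:sde}
\ud X(t)=V_0(t,X(t),y(t))\ud t+V_1(t,X(t),y(t))\ud B(t),\qquad X(0)=\xi .
\end{equation}
Here $B$ is a Brownian motion of any dimension, and $\xi\sim\mu_0$ is independent of $B$. The generator is \emph{additive} if $V_1$ is the identity matrix and $V_0=b$ is bounded.
\end{defn}

Given an input $X_0$, the node $X_n$ solves \eqref{eq:sde} with $y=X_{n-1}$ and a fresh copy $(\xi_n,B_n)$ of $(\xi,B)$. The parameter $q$ of \citet{min} equals $n+1$. A solution of the \emph{directed chain SDE} (DC-SDE) has the same law as its neighbor. In other words, its law $\pi$ satisfies $\pi K=\pi$.

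\begin{defn}[Admissible law]
A law $\mu$ on path space, with time-zero marginal $\mu_0$, is admissible if $\mu\ll W_{\mu_0}$.
\end{defn}

By Girsanov's theorem, only admissible laws can be total variation limits of outputs of additive generators. No Markov property, moment bound or regularity is assumed.

\begin{problem}[Accuracy versus Independence]\label{prob}
Let $X_0$ have an admissible law $\mu$. Can one make $\|\mu K-\mu\|\le\eps$ and also have $\Law(X_0,X_n)$ close to $\mu\otimes\mu$? How large must $n$ be?
\end{problem}

\subsection{Main Results}

\begin{thm}\label{thm:main}
Let $n_0=2$ if $N\ge3$, and $n_0=4$ if $N=2$. For every admissible $\mu$ and every $\eps>0$, there is an additive generator with the following properties.
\begin{enumerate}
\item[(a)] If $X_0\sim\mu$, then $\|\Law(X_0,X_n)-\mu\otimes\mu\|\le\eps$ for all $n\ge n_0$.
\item[(b)] For every continuous path $y$ and all $n\ge n_0+2$, we have $\|K^n(y,\cdot)-\mu\|\le\eps$.
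\item[(c)] The DC-SDE has a unique law $\pi$, and $\|\pi-\mu\|\le\eps$. Moreover, $\|\mu K^n-\mu\|\le\eps$ for all $n\ge1$.
\end{enumerate}
The drift can be taken smooth with bounded derivatives, or to be a ReLU network with two hidden layers.
\end{thm}

One step is not enough in any dimension.

\begin{prop}\label{prop:markov}
For all $N,M\ge1$ there is $\mu\ll W_0$ at distance at least $1-M^{-1/2}$ from the law of every Markov process. If $X_0\sim\mu$, every generator has $\|\Law(X_0,X_1)-\mu\otimes\mu\|\ge1-M^{-1/2}$.
\end{prop}

For $N=1$ we fix the initial value. A restriction of this kind is needed, since the solution of \eqref{eq:sde} is then nondecreasing in $\xi$.

\begin{thm}\label{thm:one}
Let $N=1$.
\begin{enumerate}
\item[(a)] For every $\mu\ll W_0$ and $\eps\in(0,1)$ there is an additive generator, with smooth or ReLU drift, such that
\[
\sup_y\|K^n(y,\cdot)-\mu\|\le\eps+(1-\eps/2)^{n-1}\qquad\text{for all }n\ge1 .
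\]
In particular, the law of the DC-SDE is within $\eps$ of $\mu$, and $\|\mu K-\mu\|\le2\eps$.
\item[(b)] For every $M\ge2$ there is $\mu\ll W_0$ such that, for $X_0\sim\mu$, every generator, additive or not, satisfies
\[
\|\Law(X_0,X_n)-\mu\otimes\mu\|\ge1-\frac1M-2n\,\|\mu K-\mu\|\qquad\text{for all }n\ge1 .
\]
\end{enumerate}
\end{thm}

The proofs are given in Appendix~\ref{app:proofs}. Together they answer Problem~\ref{prob}.

\begin{cor}\label{cor}
For $0<\eps\le1/2$, let $n_N(\eps)$ be the least $n$ such that every $\mu\ll W_0$ admits a generator with $\|\mu K-\mu\|\le\eps$ and $\|\Law(X_0,X_n)-\mu\otimes\mu\|\le1/2$ for $X_0\sim\mu$. Then
\[
\frac1{4\eps}\le n_1(\eps)\le\frac7\eps,\qquad 2\le n_2(\eps)\le4,\qquad n_N(\eps)=2\quad(N\ge3).
\]
\end{cor}

For $N=1$, let $M\to\infty$ in Theorem~\ref{thm:one}(b), and apply part (a) with $\eps/2$. The other cases are immediate from Theorem~\ref{thm:main} and Proposition~\ref{prop:markov}.

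\section{PROPOSED CONSTRUCTION: LOCKED CHAINS}\label{sec:construction}

In this section, we construct the drift of Theorem~\ref{thm:main}. We first approximate $\mu$ by the law of a Brownian motion plus one of finitely many shifts, selected by the history of the path. We then build an auxiliary chain of almost Brownian paths in which neighbors satisfy a tight constraint. Once the shifts are added, the amount by which the constraint is violated reveals both shifts. The drift can therefore read both histories from the current positions.

We write $|x|_r$ for the distance from $x\in\RR$ to $r\ZZ$, and $\osc(x;I)$ for the oscillation of a path over an interval $I$. Fix an admissible $\mu$ and $0<\eps<1/10$. The final errors will be at most an absolute constant times $\eps$.

\subsection{The Target as a Tree of Shifts}

Take times $0<t_1<\dots<t_J<t_{J+1}=T$ and a finite set $F\subset\RR$. The set $F$ cuts $\RR$ into half-open intervals, and we call their $N$-fold products \emph{cells}. A \emph{word} of length $j\in\{1,\dots,J\}$ is a sequence of $j$ cells. Let $w_j(x)$ be the word of cells containing $x(t_1),\dots,x(t_j)$.

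Assign a velocity $v_w\in\RR^N$ to each word. For $w$ of length $j$, let $\gamma_w$ be the continuous path on $[0,t_{j+1}]$ that vanishes on $[0,t_1]$ and whose slope on $[t_i,t_{i+1}]$ is the velocity of the prefix of $w$ of length $i$. The relations
\[
x(t)=z(t)+\gamma_{w_j(x)}(t),\qquad t\le t_{j+1},\quad 1\le j\le J,
\]
define recursively a bijection $x=\Gamma z$ of path space. By Lemma~\ref{lem:approx}, the times and cells can be chosen so that
\begin{equation}\label{eq:tree}
\|\Gamma_\#W_{\mu_0}-\mu\|<\eps
\end{equation}
for a nonempty open set of velocities.

\subsection{The Auxiliary Chain}

{\bf Locking.}
Given $0<\delta\le T/3$, a period $r>0$ and a strength $k>0$, let $\kappa(t)=0$ for $t\le\delta$ and $\kappa(t)=k$ for $t\ge2\delta$, with $(1+\kappa(t))^{-1/2}$ affine in between. Define
\[
\ell(t,x)=-\frac{2\pi}{r}\,\kappa(t)\sin\frac{2\pi x}{r}.
\]

\begin{lem}[Lock]\label{lem:lock}
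Let $0\le t_0\le\delta/2$, and let $Y,B$ be independent scalar Brownian motions on $[t_0,T]$. Let $\ud Z=\ell(t,Z-Y)\ud t+\ud B$, with arbitrary deterministic values $Y(t_0)$ and $Z(t_0)$.
\begin{enumerate}
\item[(i)] The law of $Z$ is within $C_0r/\sqrt\delta$ of the law of a Brownian motion started at $Z(t_0)$, where $C_0$ is an absolute constant.
\item[(ii)] For fixed $\delta,r$ and $\eta>0$, the probability that $|Z-Y|_r\le\eta$ throughout $[3\delta,T]$ tends to one as $k\to\infty$, uniformly in the starting values.
\end{enumerate}
\end{lem}

The bound in (i) does not depend on $k$. Thus the lock can be made arbitrarily tight and still be almost invisible in the law of $Z$.

We take $\delta=t_1/3$ and lock the \emph{first} coordinate of each node to the \emph{second} coordinate of its neighbor. What is copied at one step is then not copied again at the next. A \emph{label} is a pair $\alpha=(w,w')$ of words of the same length, one for the node and one for its neighbor. Put $(e,e')=(3,3)$ if $N\ge3$, and $(e,e')=(2,1)$ if $N=2$. Define
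\[
g_\alpha=\gamma_w^1-\gamma_{w'}^2,\qquad c_\alpha=(\gamma_w^e,\gamma_{w'}^{e'}).
\]
After the shifts are added, the lock reveals $g_\alpha(t)$ modulo $r$. Two distinct labels $\alpha,\bar\alpha$ of length $j$ \emph{collide} at $t\in[t_j,t_{j+1}]$ if $g_\alpha(t)-g_{\bar\alpha}(t)\in r\ZZ$.

\begin{lem}[General position]\label{lem:generic}
One can choose velocities satisfying \eqref{eq:tree}, and $r\le\eps\sqrt\delta$, such that for all distinct labels $\alpha,\bar\alpha$ of any length $j$:
\begin{enumerate}
\item[(G1)] they do not collide at $t_{j+1}$;
\item[(G2)] if they collide at $s\in(t_j,t_{j+1})$, then $c_\alpha(s)\ne c_{\bar\alpha}(s)$.
\end{enumerate}
\end{lem}

{\bf Stamping.}
At a collision the lock cannot tell two labels apart. At those instants we impose a second constraint, which we call a stamp. By (G1), the number $L$ of triples $(s,\alpha,\bar\alpha)$ occurring in (G2) is finite. Let $s_1<\dots<s_m$ be the times involved. If there are none, take $L=m=1$ and any $s_1\in(t_1,t_2)$.

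Put $\theta=1/(16L)$. Choose a smooth positive probability density $\varphi$ on $\RR/\ZZ$ with mass at most $\eps/m$ outside $\{|x|_1\le\theta/2\}$, and let $\varphi_\tau(x)=\EE\varphi(x+B(\tau))$. Choose $A$ so that the density of $B(A)$ modulo $1$ is everywhere within $\eps/m$ of $1$. We use two frequencies $\omega',\omega\ge1$ with the following properties.
\begin{enumerate}
\item[(F1)] The density of $\big(\omega'(B(s_i)-B(t_1))\big)_{i\le m}$ on $(\RR/\ZZ)^m$ is everywhere within $\eps$ of $1$.
\item[(F2)] $|\omega u-\omega'u'|_1\ge4\theta$ for every vector $(u,u')=c_\alpha(s)-c_{\bar\alpha}(s)$ occurring in (G2).
\end{enumerate}
Condition (F1) holds for all large $\omega'$. Each inequality in (F2) with $u=0$ excludes a set of $\omega'$ of density $8\theta=1/(2L)$, so we can fix $\omega'$ satisfying all of these. Each remaining inequality excludes a set of $\omega$ of the same density. Hence arbitrarily large $\omega$ are available.

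Let $I_i=[s_i-A\omega^{-2},s_i]$. For large $\omega$ these intervals are disjoint and contain no $t_j$. Define
\[
\zeta(t,x)=\omega\,\big(\log\varphi_{\omega^2(s_i-t)}\big)'(x)\quad\text{for }t\in I_i,\qquad \zeta(t,x)=0\quad\text{otherwise.}
\]

\begin{lem}[Stamp]\label{lem:stamp}
Let $P$ be a deterministic continuous scalar path, called the pad, and let $\ud Z=\zeta(t,\omega Z-\omega'P)\ud t+\ud B$ with $Z(0)=z_0$. Put
\[
\Pi_P(z)=\prod_{i=1}^m\varphi\big(\omega z(s_i)-\omega'P(s_i)\big),\qquad \err(P)=\min\big\{1,\,C\max_i\osc(P;I_i)\big\}.
\]
For a constant $C$ independent of $\omega$, $P$ and $z_0$, we have $\|\Law(Z)-\Pi_PW_{z_0}\|\le2\eps+\err(P)$. Moreover, with probability at least $1-3\eps-\err(P)$, we have $|\omega Z(s_i)-\omega'P(s_i)|_1\le\theta/2$ for all $i$.
\end{lem}

A stamp is hidden from an observer who does not know the pad, because $\Pi_P$ averages to $1$ over uniform phases. The auxiliary chain has additive noise and the drift $a$ given by
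\begin{equation}\label{eq:a}
a^1(t,z,z')=\ell(t,z^1-z'^2),\qquad a^e(t,z,z')=\zeta(t,\omega z^e-\omega'z'^{e'}),
\end{equation}
with all other coordinates zero.

\subsection{Generator}

{\bf Decoding.}
Let $\rho>0$ be small, and put $h=\rho^3$ and $\eta=\rho^4$. We call the intervals $[t_j,t_j+h]$ and $[s_i-h,s_i+h]$ \emph{windows}. Let $\psi:[0,\infty)\to[0,1]$ be Lipschitz, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $t\in[t_j,t_{j+1})$ and $\alpha=(w,w')$ of length $j$, let $\chi_\alpha(t,x,y)$ be the product of the following factors.
\begin{itemize}
\item The \emph{lock test} $\psi\big(|x^1-y^2-g_\alpha(t)|_r/\eta\big)$.
\item Only when $t\in[t_j,t_j+h]$, the \emph{cell test} $d_w(x)\,d_{w'}(y)$. Here $d_w(x)=\min\{1,\mathrm{dist}(x,\RR^N\setminus Q)/\rho\}$, and $Q$ is the last cell of $w$.
\item Only when $|t-s_i|\le h$ for some $i$, the \emph{stamp test}
$\psi\big(|\omega(x^e-\gamma_w^e(t))-\omega'(y^{e'}-\gamma_{w'}^{e'}(t))|_1/\theta\big)$.
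\end{itemize}
The drift of the generator is $b=a$ on $[0,t_1)$ and
\begin{equation}\label{eq:b}
b(t,x,y)=\sum_{\alpha=(w,w')\text{ of length }j}\chi_\alpha(t,x,y)\Big[v_w+a\big(t,\,x-\gamma_w(t),\,y-\gamma_{w'}(t)\big)\Big],\qquad t\in[t_j,t_{j+1}).
\end{equation}
It is \emph{piecewise Lipschitz}, by which we mean bounded, and jointly Lipschitz on each of finitely many time intervals that partition $[0,T]$. Lemma~\ref{lem:smooth} converts it to a smooth or neural drift. Three parameters remain. We will take $\omega$ large, then $\rho$ small, then $k$ large.

\section{EXAMPLES}\label{sec:examples}

Throughout this section, $N\ge2$ unless stated otherwise.

\subsection{Example 1: Path-Dependent and Partially Observed Dynamics}
Suppose that $\ud Y=\beta\ud t+\ud B$, where $\beta$ is adapted to some filtration in which $B$ is a Brownian motion, and $\int_0^T|\beta|^2\ud t<\infty$ almost surely. The law of $Y$ is admissible \citep[Chapter~7]{liptser}. Theorem~\ref{thm:main} therefore covers delay equations, McKean--Vlasov equations and drifts driven by latent processes of any dimension. A constant invertible volatility matrix is handled by a linear change of variables.

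By Theorem~\ref{thm:main}(c) and Girsanov's theorem, the total variation closure of the additive DC-SDE laws with initial law $\mu_0$ is \emph{exactly} the set of admissible laws with initial law $\mu_0$. By Theorem~\ref{thm:one}(a), the same holds for $N=1$ when $\mu_0$ is a point mass.

\subsection{Example 2: Discretely Observed Series}
Consider data observed at times $0=\tau_0<\dots<\tau_J$, whose later observations have a joint density given the first. Interpolation by Brownian bridges produces an admissible law. Hence every such distribution, whatever its modes, tails or volatility structure, is reproduced within $\eps$ by sampling the chain at these times.

\subsection{Example 3: Branching from a Single Path}
Start $M$ chains from the same input $y$, with independent noises, and run each for six steps. By Theorem~\ref{thm:main}(b), the $M$ outputs are jointly within $M\eps$ of $\mu^{\otimes M}$, for every $y$. After $6j$ steps, the output laws for any two inputs differ by at most $(2\eps)^j$, by submultiplicativity of Dobrushin's coefficient. Thus, for suitable drifts, the choice $q=10$ of \citet{min} is long enough at every accuracy. Theorem~\ref{thm:one}(b) shows that no fixed $q$ has this property for scalar data.

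\section{Conclusion}

In dimension at least two, a neighbor can replace a hidden state, and the resulting dependence can be confined to a bounded number of nodes. In dimension one the expressive power remains for a fixed initial value, but accuracy $\eps$ can force dependence over order $1/\eps$ nodes. These results describe what the model class can represent. We do not bound the size or Lipschitz constant of the drift, and we do not show that training finds it. We leave open the exact value of $n_2(\eps)\in\{2,3,4\}$, and the case of continuously observed targets with state-dependent volatility.

\appendix

\section{Preliminaries on Approximation}

We use two standard consequences of Girsanov's theorem. First, let $\nu,\nu'$ be the laws of two equations with unit additive noise, the same initial law, and drift functionals $\beta,\beta'$, where $\beta'$ is bounded. The entropy formula and Pinsker's inequality give
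\begin{equation}\label{eq:pinsker}
\|\nu-\nu'\|^2\le\frac14\,\EE_\nu\int_0^T|\beta-\beta'|^2\ud t .
\end{equation}
Second, if $Z$ is a scalar Brownian motion with any initial law and an adapted drift bounded by $c$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ac}
\PP(Z\in E)\le \exp(c^2T/2)\,\sup_zW_z(E)^{1/2}.
\end{equation}

\begin{lem}\label{lem:approx}
Let $\mu$ be admissible and $\eps>0$.
\begin{enumerate}
\item[(i)] For suitable times and cells, \eqref{eq:tree} holds for a nonempty open set of velocities.
\item[(ii)] If $N=1$ and $\mu\ll W_0$, then $\mu$ is within $\eps$ of a finite mixture $\sum_lp_l\mu_l$ with all $p_l>0$. Here $\mu_l$ is the law of $\ud X=\beta_l(t,X)\ud t+\ud B$, $X(0)=0$, and $\beta_l$ is piecewise Lipschitz and vanishes near $t=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $f=\mathrm d\mu/\mathrm dW_{\mu_0}$, so that $\EE[f\mid x(0)]=1$ under $W_{\mu_0}$. Divide $\min(f,n)+1/n$ by its conditional expectation given $x(0)$. The resulting densities converge to $f$ in $L^1$ by Scheff\'e's lemma. We may therefore assume that $f$ is bounded above and away from zero. By martingale representation, the canonical process under $\mu$ is then a Brownian motion with an adapted drift $\beta\in L^2(\mathrm dt\otimes\mu)$.

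The drifts $\sum_jv_{w_j(x)}1_{(t_j,t_{j+1}]}(t)$ form a vector space as the times and cells vary. It contains $1_{(s,s']}(t)1_E(x)$ whenever $E$ prescribes cells at finitely many times in $(0,s]$. Since paths are continuous, such events generate the $\sigma$-field of $x|_{[0,s]}$. The space is therefore dense among adapted elements of $L^2(\mathrm dt\otimes\mu)$. Inequality \eqref{eq:pinsker} gives \eqref{eq:tree}, and also continuity of the law in the velocities.

(ii) Approximate $f$ in $L^1$ by a finite sum of products $\prod_jf_j(x(t_j))$, with each $f_j$ positive, smooth and constant outside a compact set. After normalization, each product is the density of a Doob transform of Brownian motion. Its drift is $\partial_x\log\EE[\prod_{t_j>t}f_j(B(t_j))\mid B(t)=x]$, which is piecewise Lipschitz. By \eqref{eq:pinsker}, setting this drift to zero on a short initial interval changes the law arbitrarily little.
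\end{proof}

\begin{lem}\label{lem:smooth}
Let $b$ be piecewise Lipschitz with additive generator $K$, and fix $n_*$ and $\eps>0$. There is a bounded smooth drift with bounded derivatives whose generator $K'$ satisfies $\|K'^n(y,\cdot)-K^n(y,\cdot)\|\le\eps$ for all $y$ and $n\le n_*$. For all large $R$, there is also a bounded ReLU network with two hidden layers for which $\|K'^n(y,\cdot)-K^n([y]_R,\cdot)\|\le\eps$ for all $y$ and $n\le n_*$. Here $[\cdot]_R$ clips each coordinate to $[-R,R]$.
\end{lem}

\begin{proof}
Mollification gives $b'$ with $\int_0^T\sup_{x,y}|b-b'|^2\ud t$ arbitrarily small, and \eqref{eq:pinsker} applies at each step. The chain with drift $b'(t,[x]_R,[y]_R)$ and input $y$ agrees with the chain with drift $b'$ and input $[y]_R$, unless a generated node leaves $[-R,R]^N$. Since $b'$ is bounded, for $n_*$ nodes this has small probability when $R$ is large, uniformly in $y$. Finally, approximate $b'$ uniformly on $[0,T]\times[-R,R]^{2N}$ by a ReLU network with one hidden layer \citep{leshno}, and use \eqref{eq:pinsker} again. Clipping takes one more layer.
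\end{proof}

\section{Additional Lemmas and Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:lock}}

\paragraph{The transport action.}
Put $H(\vartheta)=1-\cos\vartheta$, and let $\Lambda_\kappa=\exp(-\kappa H)/\mc Z_\kappa$ be the normalized density on $[-\pi,\pi]$. Since $H(\vartheta)\asymp\vartheta^2$, we have $\mc Z_\kappa\asymp(1+\kappa)^{-1/2}$ for $\kappa\ge0$. Let $\bar H$ be the mean of $H$ under $\Lambda_\kappa$, and define $U_\kappa$ by
\[
U_\kappa(\vartheta)\Lambda_\kappa(\vartheta)=-\int_\vartheta^\pi(H-\bar H)\Lambda_\kappa .
\]
Then $U_\kappa$ is smooth, odd and periodic, and $\partial_\kappa\Lambda_\kappa+(U_\kappa\Lambda_\kappa)'=0$. On $[0,\pi]$ the function $H$ increases, so the integral lies between $0$ and $\int_\vartheta^\pi H\Lambda_\kappa$. Hence, with absolute constants,
\[
|U_\kappa(\vartheta)|\le \exp\big(\kappa H(\vartheta)/4\big)\int_0^\pi H\exp(-\kappa H/4)\le C(1+\kappa)^{-3/2}\exp\big(\kappa H(\vartheta)/4\big).
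\]
It follows that $\int U_\kappa^2\Lambda_\kappa\le C(1+\kappa)^{-3}\mc Z_{\kappa/2}/\mc Z_\kappa\le C'(1+\kappa)^{-3}$.

Let $\lambda_t$ be the probability density on $\RR/r\ZZ$ proportional to $\Lambda_{\kappa(t)}(2\pi x/r)$, and put $u_t(x)=\frac r{2\pi}\dot\kappa(t)U_{\kappa(t)}(2\pi x/r)$. We have $\dot\kappa\le2(1+\kappa)^{3/2}/\delta$ on $(\delta,2\delta)$, and $\dot\kappa=0$ elsewhere. Therefore
\begin{equation}\label{eq:action}
\ell\lambda_t=\lambda_t',\qquad\partial_t\lambda_t+(u_t\lambda_t)'=0,\qquad\int_\delta^T\!\!\int u_t^2\lambda_t\ud x\ud t\le\frac{Cr^2}{\delta}.
\end{equation}

\paragraph{Proof of (i).}
Up to time $\delta$, the process $Z$ is a Brownian motion independent of $Y$. Modulo $r$, the law of $Y(\delta)$ is within $Cr/\sqrt\delta$ of uniform. We modify the system in two ways. We make $Y(\delta)$ exactly uniform modulo $r$, and we add the drift $-u_t(Z-Y)$ to $Y$. In the modified system, $G=Z-Y$ modulo $r$ has density $\lambda_\delta$ at time $\delta$, given the past of $Z$, and
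\[
\ud Z=\ell(t,G)\ud t+\ud B,\qquad \ud G=\big(\ell(t,G)+u_t(G)\big)\ud t+\ud B-\ud B',
\]
where $B'$ is the noise of $Y$. We show that $Z$ is now exactly Brownian and that $G(t)$ has density $\lambda_t$.

Work conditionally on $Z|_{[t_0,\delta]}$. For a real step function $f$, put $\mc E_t=\exp(\mathrm i\int_\delta^tf\ud Z+\frac12\int_\delta^tf^2\ud s)$, so that $\ud\mc E=\mathrm if\mc E\ud Z$. Fix $T'\in(\delta,T]$. With a smooth terminal value $\phi_{T'}$, solve on the circle, piecewise in time, the backward equation
\[
\partial_t\phi+\phi''+(\ell+u_t)\phi'+\mathrm if\,(\phi'+\ell\phi)=0 .
\]
By It\^o's formula, $\EE[\mc E_t\phi_t(G(t))]$ is constant in $t$. The integral $\int\phi_t\lambda_t$ is constant too, because \eqref{eq:action} gives
\[
\int(\phi''+\ell\phi')\lambda_t=0,\qquad\int(\phi'+\ell\phi)\lambda_t=0,\qquad\int\phi\,\partial_t\lambda_t=\int u_t\phi'\lambda_t .
\]
The two constants agree at $t=\delta$. Taking $f=0$ shows that $G(T')$ has density $\lambda_{T'}$. Taking $T'=T$ and $\phi_T=1$ gives $\EE\mc E_T=1$ for every $f$, so $Z$ is a Brownian motion.

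The first modification changes the law of $Z$ by at most $Cr/\sqrt\delta$. So does the second, by \eqref{eq:action} and \eqref{eq:pinsker} applied to the pair $(Z,Y)$, with $\nu$ the modified law.

\paragraph{Proof of (ii).}
We return to the original system and may assume $\eta<r/4$. After time $2\delta$, the angle $2\pi(Z-Y)/r$ has generator $(2\pi/r)^2\mc L$, where $\mc L=\partial_\vartheta^2-k\sin\vartheta\,\partial_\vartheta$. Put $D=1+\cos\vartheta+2/k$. Since $1/D\le k/2$,
\[
\mc L\log D=\frac{k\sin^2\vartheta-\cos\vartheta}{D}-\frac{\sin^2\vartheta}{D^2}\ge\frac{\frac k2\sin^2\vartheta-\cos\vartheta}{D}.
\]
If $\cos\vartheta\le0$, then $\sin^2\vartheta\ge1+\cos\vartheta$, and the last expression is at least $k/4$ for $k\ge4$. Consequently, for large $k$ we have $\mc L\log D\ge ck$ whenever $|Z-Y|_r\ge\eta/2$, with $c>0$ independent of $k$. The oscillation of $\log D$ is $\log(1+k)$. By Dynkin's formula, $|Z-Y|_r$ reaches $[0,\eta/2]$ in expected time $O(k^{-1}\log k)$, and hence before $3\delta$ with probability tending to one.

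To exceed $\eta$ afterwards, it must cross $[\eta/2,\eta]$ against a drift of size at least $c'k$. The noise $B-Y$ then has an increment of size at least $\eta/2+c'k(t-s)$ over some $[s,t]\subset[t_0,T]$. By uniform continuity of Brownian paths, the probability of this tends to zero. \qed

\subsection{Proof of Lemma~\ref{lem:generic}}

Let $\alpha=(w,w')$ and $\bar\alpha=(\bar w,\bar w')$. On $[t_j,t_{j+1}]$,
\[
(g_\alpha-g_{\bar\alpha},\,c_\alpha-c_{\bar\alpha})(t)=d+(t-t_j)\,\mathsf Mv .
\]
Here $v$ lists the velocities of the words of length $j$, the vector $d\in\RR^3$ depends only on shorter words, and
\[
\mathsf Mv=\big(v_w^1-v_{\bar w}^1-v_{w'}^2+v_{\bar w'}^2,\;\;v_w^e-v_{\bar w}^e,\;\;v_{w'}^{e'}-v_{\bar w'}^{e'}\big).
\]
If $w\ne\bar w$, the first two rows of $\mathsf M$ are linearly independent, since $e\ne1$. If $w'\ne\bar w'$, the first and third are, since $e'\ne2$. Thus, for almost every choice of velocities, $g_\alpha-g_{\bar\alpha}$ and $c_\alpha-c_{\bar\alpha}$ are both nonzero at $t_{j+1}$, and $\mathsf Mv\notin\RR d$. Choose such velocities, for all pairs of labels at once, within the open set where \eqref{eq:tree} holds.

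Now $c_\alpha-c_{\bar\alpha}$ has at most one zero in $(t_j,t_{j+1})$, and $g_\alpha-g_{\bar\alpha}$ does not vanish there. Conditions (G1) and (G2) therefore only require finitely many nonzero numbers to lie outside $r\ZZ$. This excludes countably many $r$. \qed

\subsection{Proof of Lemma~\ref{lem:stamp}}

On each $I_i$, replace $P(t)$ in the drift by $P(s_i)$. The functions $(\log\varphi_\tau)'$, $0\le\tau\le A$, have a common Lipschitz constant, so the drift changes by at most $C\omega\omega'\osc(P;I_i)$. Since $|I_i|=A/\omega^2$, inequality \eqref{eq:pinsker} shows that the law changes by at most $\err(P)$.

The new law is a Doob transform on each $I_i$. Its density with respect to $W_{z_0}$ is
\[
\Pi_P(z)\Big/\prod_{i=1}^m\varphi_A\big(\omega z(s_i-A\omega^{-2})-\omega'P(s_i)\big).
\]
Each factor of the denominator is within $\eps/m$ of $1$, so this law is within $2\eps$ of the measure $\Pi_PW_{z_0}$. Under it, given the path before $I_i$, the phase $\omega Z(s_i)-\omega'P(s_i)$ modulo $1$ has density at most $3\varphi$, by the choice of $A$. A union bound over $i$ gives the last assertion. \qed

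\subsection{Proof of Theorem~\ref{thm:main}}

Only $\omega,\rho,k$ vary in this subsection. Constants $C$ may depend on everything fixed earlier, whereas $O(\eps)$ hides an absolute constant. A quantity is $o(1)$ if its absolute value vanishes under
\[
\limsup_{\omega\to\infty}\ \limsup_{\rho\to0}\ \limsup_{k\to\infty},
\]
with $\omega$ restricted to (F2). When there is a deterministic input $y$, the supremum over $y$ is taken first. We use $o_\PP$ for convergence in probability in the same sense.

\begin{defn}
A random path $Y$, which may depend on the parameters, is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] The second coordinate of $\Gamma^{-1}Y$ lies in any Borel set $E$ with probability at most $\Psi_\omega(\sup_zW_z(E))$. Here $\Psi_\omega$ is nondecreasing, $\Psi_\omega(0+)=0$, and $\Psi_\omega$ does not depend on $\rho,k,y$.
\item[(R2)] $\osc(Y;I_i)=o_\PP(1)$ for each $i$, and $\osc(Y;I)=o_\PP(\rho)$ for each window $I$.
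\item[(R3)] With probability $1-o(1)$, all coordinates of $Y(t_1),\dots,Y(t_J)$ are at distance more than $2\rho$ from $F$.
\end{enumerate}
\end{defn}

We record two simple facts. First, a scalar Brownian motion with adapted drift bounded by $C\omega$ satisfies the estimates in (R1)--(R3). For (R1) and (R3), use \eqref{eq:ac}. For (R2), the drift contributes at most $C/\omega$ on $I_i$ and $C\omega\rho^3$ on a window, while the noise on a window is of order $\rho^{3/2}$. Second, $Y\sim\mu$ is regular, since the laws of $Y$ and $\Gamma^{-1}Y$ are fixed and absolutely continuous with respect to $W_{\mu_0}$. Note also that $x-\Gamma^{-1}x$ is always one of finitely many fixed Lipschitz paths.

\begin{lem}[Decoding succeeds]\label{lem:decode}
Let $Y$ be regular and independent of $(\xi,B)$, and put $Z'=\Gamma^{-1}Y$. Let $Z$ and $X$ start at $\xi$ and solve
\[
\ud Z=a(t,Z,Z')\ud t+\ud B,\qquad\ud X=b(t,X,Y)\ud t+\ud B .
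\]
Then, with probability $1-o(1)$,
\begin{equation}\label{eq:locked}
Z^1-Z'^2\ \text{stays within $\eta$ of one point of $r\ZZ$ throughout $[t_1,T]$.}
\end{equation}
Moreover, $\Gamma Z$ is regular, and $\PP(X\ne\Gamma Z)\le3\eps+o(1)$.
\end{lem}

\begin{proof}
Condition on $\xi$. The conditional probability that \eqref{eq:locked} fails, given $Z'^2$, is a function of that path. By Lemma~\ref{lem:lock}(ii), its Wiener integral tends to zero as $k\to\infty$, uniformly in the starting points. Markov's inequality and (R1) give \eqref{eq:locked}.

All coordinates of $Z$ and $\Gamma Z$ except the first are Brownian motions with drift bounded by $C\omega$. For the first coordinate of $\Gamma Z$, property (R2) follows from \eqref{eq:locked} and (R2) for $Y$. If this coordinate is within $2\rho$ of $F$ at time $t_j$ and \eqref{eq:locked} holds, then $Z'^2(t_j)$ is within $2\rho+\eta$ of a fixed finite union of translates of $r\ZZ$. This has probability $o(1)$ by (R1). Hence $\Gamma Z$ is regular.

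Apply Lemma~\ref{lem:stamp} conditionally on $(Y,\xi)$, with pad $Z'^{e'}$. Outside an event of probability $3\eps+o(1)$, all of the following hold: \eqref{eq:locked}; the event in (R3) for both $Y$ and $\Gamma Z$; both paths oscillate by at most $\rho$ on each window; and $|\omega Z^e(s_i)-\omega'Z'^{e'}(s_i)|_1\le\theta/2$ for all $i$. We work on this event, with $\rho$ small compared with $1/\omega$.

Let $t\in[t_j,t_{j+1})$, and let $\alpha=(w_j(\Gamma Z),w_j(Y))$ be the true label. Evaluate all tests at $(t,(\Gamma Z)(t),Y(t))$. The lock test and cell test of $\alpha$ equal $1$. So does its stamp test, because the phase moves by at most $C\omega\rho\le\theta/2$ during a window. Thus $\chi_\alpha=1$.

Suppose that $\bar\alpha\ne\alpha$ has a nonzero lock test. Then $|g_\alpha(t)-g_{\bar\alpha}(t)|_r<3\eta$. This difference is one of finitely many affine functions, none of which takes values only in $r\ZZ$, by (G1). For small $\rho$, it follows that $|t-s|\le C\eta<h$ for some $s\in[t_j,t_{j+1})$ at which the two labels collide. There are two cases.
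\begin{itemize}
\item If $s=t_j$, the two labels have the same prefix of length $j-1$. This is trivial for $j=1$, and follows from (G1) for length $j-1$ otherwise. They therefore differ in a last cell, and the cell test of $\bar\alpha$ vanishes.
\item If $s=s_i$, then by (F2) the phase in the stamp test of $\bar\alpha$ is at distance at least $4\theta-\theta-C\omega h\ge2\theta$ from $\ZZ$. This test vanishes.
\end{itemize}
Hence $\chi_{\bar\alpha}=0$ for all $\bar\alpha\ne\alpha$. By \eqref{eq:b}, on our event $\Gamma Z$ satisfies the integral equation of $X$. That equation has a unique solution for each path of $B$, so $X=\Gamma Z$.
\end{proof}

\begin{lem}[The auxiliary chain forgets]\label{lem:forget}
Let $Z_0,\dots,Z_{n_0}$ be the chain with drift $a$, where $\Gamma Z_0$ is regular. Then
\[
\|\Law(Z_0,Z_{n_0})-\Law(Z_0)\otimes W_{\mu_0}\|\le O(\eps)+o(1).
\]
\end{lem}

\begin{proof}
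By Lemma~\ref{lem:decode} and induction, every $\Gamma Z_n$ is regular, and \eqref{eq:locked} holds for each pair of neighbors with probability $1-o(1)$. In particular, every pad $P$ in the chain has $\EE\,\err(P)=o(1)$. Let $\mc A=\sigma(Z_0,\xi_1,\dots,\xi_{n_0})$. We call two conditional laws \emph{close} if their expected distance is $O(\eps)+o(1)$. It suffices to show that $\Law(Z_{n_0}\mid\mc A)$ is close to $W_{\xi_{n_0}}$.

Let $\mc A'$ be generated by $\mc A$ and all the noises up to time $t_1$. Say that a pad $P$ is \emph{fed by} a scalar Brownian motion $\beta$ if
\[
P(s_i)=P(t_1)+\beta(s_i)-\beta(t_1)+o_\PP(1),\qquad i\le m .
\]
The function $\Pi_P(z)$ is bounded and Lipschitz in $(P(s_i))_i$, uniformly in $z$ and $\omega$, and $P(t_1)$ is $\mc A'$-measurable. Therefore, if $\beta$ is one of the $B_n^i$, condition (F1) gives
\begin{equation}\label{eq:pad}
\EE\sup_z\big|\EE[\Pi_P(z)\mid\mc A']-1\big|\le\eps+o(1).
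\end{equation}
If $P,P'$ are fed by two different $B_n^i$, the same argument applies to $\Pi_P(z)\Pi_{P'}(z')$, with $3\eps$ in place of $\eps$. Both bounds persist with $\mc A$ in place of $\mc A'$. Finally, note that the stamping drift displaces a path by at most $C/\omega$ in total.

\emph{Case $N\ge3$.} Given $\mc A$, the coordinate $Z_2^1$ is a function of $(B_1^2,B_2^1)$, the coordinate $Z_2^3$ is a function of $(B_1^3,B_2^3)$, and every other coordinate equals $\xi_2^i+B_2^i$. The coordinates are thus conditionally independent. The first is locked to the Brownian motion $Z_1^2=\xi_1^2+B_1^2$, so it is close to Brownian by Lemma~\ref{lem:lock}(i). The third has the pad $Z_1^3$, which is fed by $B_1^3$. It is close to Brownian by Lemma~\ref{lem:stamp} and \eqref{eq:pad}.

\emph{Case $N=2$.} The pads of $Z_4^2$ and $Z_3^2$ are $P=Z_3^1$ and $P'=Z_2^1$. Both are measurable with respect to $\mc G=\mc A\vee\sigma(B_1,B_2,B_3^1)$, and $B_4^2,B_3^2$ are independent of $\mc G$. By Lemma~\ref{lem:stamp}, the law of $(Z_4^2,Z_3^2)$ given $\mc G$ is close to
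\[
\Pi_P(z)\,\Pi_{P'}(z')\;W_{\xi_4^2}(\mathrm dz)\,W_{\xi_3^2}(\mathrm dz').
\]
By \eqref{eq:locked}, $P$ follows $Z_2^2$ and $P'$ follows $Z_1^2$. They are therefore fed by $B_2^2$ and $B_1^2$. Averaging shows that, given $\mc A$, the pair $(Z_4^2,Z_3^2)$ is close to a pair of independent Brownian motions. Now $Z_4^1$ is obtained by locking to $Z_3^2$ with the noise $B_4^1$, which is independent of this pair and of $\mc A$. Lemma~\ref{lem:lock}(i) finishes the proof.
\end{proof}

\begin{lem}[Two steps regularize every input]\label{lem:regular}
In the chain with drift $b$ and deterministic input $X_0=y$, the node $X_2$ is regular, uniformly in $y$.
\end{lem}

\begin{proof}
For $i\ge2$ we have $|b^i|\le C\omega$ everywhere. This gives (R1), and (R2)--(R3) for these coordinates. The same estimates hold for $X_1^2$. It remains to treat $X_2^1$.

Put $G=X_2^1-X_1^2$ and $U=B_2^1-X_1^2$. For $t\ge t_1$, the drift $b$ vanishes unless $|G(t)-g_\alpha(t)|_r<2\eta$ for some $\alpha$. Let $I$ be a closed subinterval of some $[t_j,t_{j+1}]$. Then $G-U$ is constant on every subinterval of $I$ during which $G$ avoids the set
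\[
\mc S_I=\bigcup_\alpha\big(g_\alpha(I)+[-2\eta,2\eta]+r\ZZ\big).
\]
Consider an interval of length at most $r$ contained in $G(I)$. The set $\mc S_I$ covers a part of it of length at most $C(|I|+\eta)$, and leaves at most $C$ complementary intervals. The continuous path $G$ traverses each of these while $G-U$ is constant, so each has length at most $\osc(U;I)$. Therefore
\begin{equation}\label{eq:modulus}
\min\{r,\osc(G;I)\}\le C\big(\osc(U;I)+|I|+\eta\big).
\end{equation}
This proves (R2) for $X_2^1=G+X_1^2$.

For (R3), first let $j\ge2$ and $I=[t_j-\rho,t_j]$. If $G$ avoids $\mc S_I$ during $I$, then $X_2^1(t_j)$ equals $X_2^1(t_j-\rho)+B_2^1(t_j)-B_2^1(t_j-\rho)$. The latter variable is within $2\rho$ of $F$ with probability at most $C\sqrt\rho$. Suppose instead that $G$ meets $\mc S_I$ during $I$. By \eqref{eq:modulus}, outside an event of probability $o(1)$, the value $G(t_j)$ is then within $\rho^{1/3}$ of a fixed finite union of translates of $r\ZZ$. If in addition $X_2^1(t_j)$ is within $2\rho$ of $F$, then $X_1^2(t_j)$ is within $2\rho+\rho^{1/3}$ of another such fixed set. This has probability $o(1)$ by \eqref{eq:ac}.

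For $j=1$, recall that $b=a$ before $t_1$, so that $X_1^2$ is a Brownian motion there. Lemma~\ref{lem:lock}(ii) gives $|G(t_1)|_r\le\eta$ with probability $1-o(1)$, and we conclude in the same way.
\end{proof}

\paragraph{End of the proof.}
Let the input $X_0$ be regular. Run the auxiliary chain from $Z_0=\Gamma^{-1}X_0$, with the same initial values and noises as the chain with drift $b$. Apply Lemma~\ref{lem:decode} to each of the regular inputs $\Gamma Z_0,\dots,\Gamma Z_{n_0-1}$. It shows that $X_n=\Gamma Z_n$ for all $n\le n_0$ with probability at least $1-12\eps-o(1)$. Lemma~\ref{lem:forget} and \eqref{eq:tree} then give
\[
\|\Law(X_0,X_{n_0})-\Law(X_0)\otimes\mu\|\le O(\eps)+o(1).
\]
Use this once with $X_0\sim\mu$, and once with the node $X_2$ of Lemma~\ref{lem:regular} as the input. Choose $\omega$, then $\rho$, then $k$, so that both $o(1)$ terms are at most $\eps$. This proves (a) for $n=n_0$ and (b) for $n=n_0+2$, with error $O(\eps)$. By Lemma~\ref{lem:smooth}, both statements hold for a smooth drift. They also hold for a ReLU drift, once $R$ is so large that $\PP([X_0]_R\ne X_0)\le\eps$.

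The quantity $\sup_y\|K^n(y,\cdot)-\mu\|$ is nonincreasing in $n$, which gives (b) for all larger $n$. For small $\eps$, the kernel $K^{n_0+2}$ is a strict contraction in total variation. Hence $K$ has a unique invariant law $\pi$, and $\|\pi-\mu\|=\|\pi K^{n_0+2}-\mu\|=O(\eps)$. Also $\|\mu K^n-\mu\|\le2\|\pi-\mu\|$ for every $n$, which gives (c). Applying $K^{n-n_0}$ to the second coordinate extends (a) to all $n\ge n_0$. Finally, replace $\eps$ by a small absolute multiple of itself. \qed

\subsection{Proof of Proposition~\ref{prop:markov}}

For ease of notation take $T=3$. Let $S$ be uniform on $\{1,\dots,M\}$. Given $S$, let $x^1(1)$ and $x^1(3)$ be independent and uniform on $[S,S+1)$, and let $x^1(2)$ be an independent standard Gaussian. Interpolate from $x^1(0)=0$ by Brownian bridges, and let the other coordinates be independent Brownian motions. This defines $\mu\ll W_0$.

Consider the triple $(s,z,s')=(\lfloor x^1(1)\rfloor,x(2),\lfloor x^1(3)\rfloor)$. With respect to counting measures and a common dominating measure for $z$, it has a density $M^{-1}f(z)1_{\{1\le s=s'\le M\}}$ under $\mu$. Under a Markov law its density has the form $g(z)p_s(z)q_{s'}(z)$, where $p(z)$ and $q(z)$ are probability vectors. By Cauchy--Schwarz, the integral of the minimum of the two densities is at most
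\[
\int\sum_s\big(M^{-1}fg\,p_sq_s\big)^{1/2}\le M^{-1/2}.
\]
This proves the first assertion. The second follows because each $K(y,\cdot)$ is a Markov law and $\|\Law(X_0,X_1)-\mu\otimes\mu\|=\int\|K(y,\cdot)-\mu\|\,\mu(\mathrm dy)$. \qed

\subsection{Proof of Theorem~\ref{thm:one}(a)}

The construction has three kinds of nodes. A rare node moves far away, and its position names a component of a mixture. The next node samples that component. The following nodes copy the sample by means of the lock.

Put $p=\eps/2$, and fix $n_*$ with $(1-p)^{n_*-1}\le\eps/8$. By Lemma~\ref{lem:smooth} and monotonicity in $n$, it suffices to find a piecewise Lipschitz drift such that
\begin{equation}\label{eq:goal}
\sup_y\|K^n(y,\cdot)-\mu\|\le p+(1-p)^{n-1}+\eps/4,\qquad n\le n_* .
\end{equation}
By Lemma~\ref{lem:approx}(ii), take a finite mixture $\sum_{l\ge1}p_l\mu_l$ within $\eps/8$ of $\mu$, with drifts $\beta_l$ and densities $f_l=\mathrm d\mu_l/\mathrm dW_0$. Let $\delta$ be so small that all $\beta_l$ vanish on $[0,\delta]$. Partition $\RR$ into consecutive intervals $Q_0<Q_1<\cdots$ with $\PP(B(\delta/4)\in Q_0)=1-p$ and $\PP(B(\delta/4)\in Q_l)=pp_l$. A noise $B$, and the node that it drives, has \emph{type} $l$ if $B(\delta/4)\in Q_l$.

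\paragraph{Copying.}
Let $1\le j\le n_*$, and take independent noises $B_1,\dots,B_j$. Starting from zero, define
\[
\ud U_{l,1}=\beta_l(t,U_{l,1})\ud t+\ud B_1,\qquad\ud U_{l,i}=\ell(t,U_{l,i}-U_{l,i-1})\ud t+\ud B_i\quad(2\le i\le j).
\]
Let $E$ be the event that $B_1,\dots,B_{j-1}$ have type $0$. Its probability $(1-p)^{j-1}$ does not depend on $\delta,r,k$. We claim that
\begin{equation}\label{eq:copy}
\|\Law(U_{l,j}\mid E)-\mu_l\|\to0\qquad\text{as }k\to\infty,\text{ then }r\to0,\text{ then }\delta\to0 .
\end{equation}

Let $U_1,\dots,U_j$ be the same chain with $\beta_l$ replaced by zero. Condition on all noises up to time $\delta/2$, and apply Lemma~\ref{lem:lock}(i) repeatedly. Each $U_i$ continues as a Brownian motion, up to an error $jC_0r/\sqrt\delta$. On $[0,\delta/2]$ we have $U_j=B_j$, which is independent of $E$. Hence $\Law(U_i)\to W_0$ for each $i$, and $\Law(U_j\mid E)\to W_0$, in total variation. By Lemma~\ref{lem:lock}(ii) with $\eta=r/8$, with probability tending to one,
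\[
\sup_{t\le T}|U_i(t)-U_{i-1}(t)|\le\sup_{t\le3\delta}\big(|U_i(t)|+|U_{i-1}(t)|\big)+r/4 .
\]
Thus $U_j-U_1\to0$ uniformly, in probability.

The event $E$ is the same function of the paths in both chains. For every Borel set $O$, a change of measure therefore gives
\[
\PP(U_{l,j}\in O\mid E)=\EE\big[f_l(U_1)1_O(U_j)\mid E\big].
\]
Replace $f_l$ by a bounded Lipschitz function $f$ on path space. The error is at most $\|f-f_l\|_{L^1(W_0)}/\PP(E)$, which can be made arbitrarily small. We may then replace $f(U_1)$ by $f(U_j)$, and the conditional law of $U_j$ by $W_0$, with errors that tend to zero uniformly in $O$. This proves \eqref{eq:copy}. Fix $\delta,r,k$ so that the distance in \eqref{eq:copy} is at most $\eps/16$ for all $l$ and all $j\le n_*$.

\paragraph{The drift.}
For $l\ge1$, choose a compact interval $Q_l'$ in the interior of $Q_l$ that carries nearly all of its probability. For large $R$, let $\Phi$ be a smooth increasing diffeomorphism of $\RR$ that is the identity on $Q_0$ and outside a compact set, and that maps $Q_l'$ into $(lR-1,lR+1)$.

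On $[\delta/4,\delta/4+\tau]$, with $\tau$ small, let the drift be the velocity field of the flow $(1-u)\,\mathrm{id}+u\Phi$, where $u=(t-\delta/4)/\tau$. On the rest of $[0,\delta/2)$, let it be zero. The time integral of its spatial Lipschitz constant does not depend on $\tau$. By Gronwall's inequality, $X(\delta/4+\tau)\to\Phi(B(\delta/4))$ in probability as $\tau\to0$. Also, with probability tending to one, a node of type $0$ stays in $Q_0$ during this interval and feels no drift.

Let $\chi$ be a Lipschitz cutoff, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. For $t\ge\delta/2$, put
\[
b(t,x,y)=\chi(x/R)\Big[\chi(y/R)\,\ell(t,x-y)+\sum_l\chi(y/R-l)\,\beta_l(t,x)\Big].
\]
The drift vanishes for $|x|\ge R/2$. So, outside an event of arbitrarily small probability, a node of type $l\ge1$ stays within $R/4$ of $lR$ on $[\delta/2,T]$, whatever its neighbor does.

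Fix $n\le n_*$. With probability $1-(1-p)^{n-1}$, one of the nodes $1,\dots,n-1$ has nonzero type. Let $n-j$ be the last such node. Given $j$, its type is $l$ with probability $p_l$, and the following $j$ noises are conditioned exactly on $E$. Build $U_{l,1},\dots,U_{l,j}$ from these noises. They do not depend on $R$, so they stay in $[-R/4,R/4]$ with high probability when $R$ is large. On these events, if node $n$ has type $0$, the formula for $b$ gives $X_{n-j+i}=U_{l,i}$ for $1\le i\le j$. Node $n$ has nonzero type with probability $p$.

Choose the $Q_l'$, then $R$, then $\tau$, so that the remaining exceptional events have total probability at most $\eps/16$. These choices do not depend on $y$. Together with \eqref{eq:copy}, this gives \eqref{eq:goal}. The last assertions of (a) follow on letting $n\to\infty$, since $\|\mu K-\mu\|\le\|\mu-K^n(y,\cdot)\|+\|K^{n+1}(y,\cdot)-\mu\|$. \qed

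\subsection{Proof of Theorem~\ref{thm:one}(b)}

For ease of notation take $T=3$. For $s\in\{1,\dots,M\}$, let
\[
E_s=\big\{x:\ x(1),\ x(2),\ -x(3)\ \text{all lie in }[s,s+1)\big\}.
\]
To define $\mu$, choose $s$ uniformly, let $x(1),x(2),-x(3)$ be independent and uniform on $[s,s+1)$, and interpolate from $x(0)=0$ by independent Brownian bridges. Then $\mu\ll W_0$. Define the \emph{mode} $S(x)$ to be $\lfloor x(1)\rfloor$ when this lies in $\{1,\dots,M\}$, and $1$ otherwise. Fix any generator, and put $\eps=\|\mu K-\mu\|$.

\paragraph{One step.}
Let $Y\sim\mu$, and let $X$ solve \eqref{eq:sde} with neighbor $Y$. We show that there is a map $\sigma$ from $\{1,\dots,M\}$ to itself with
\begin{equation}\label{eq:mode}
\PP\big(S(X)=\sigma(S(Y))\big)\ge1-\eps .
\end{equation}
Let $\mc H$ be generated by $Y|_{[2,3]}$ and the increments of $B$ on $[2,3]$. Construct a second copy $X'$ as follows. Given $Y|_{[2,3]}$, independently resample $Y|_{[0,2]}$, $\xi$ and $B|_{[0,2]}$, and keep the increments of $B$ on $[2,3]$. Then $X$ and $X'$ are conditionally independent and identically distributed given $\mc H$.

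On $[2,3]$, both solve the same scalar SDE with the same noise. By pathwise uniqueness they cannot cross. But paths in $E_s$ and $E_{s'}$, with $s\ne s'$, are in opposite orders at times $2$ and $3$. Hence
\[
\EE\big[\PP(X\in E_s\mid\mc H)\,\PP(X\in E_{s'}\mid\mc H)\big]=0\qquad(s\ne s').
\]
Almost surely, at most one $s$ has $\PP(X\in E_s\mid\mc H)>0$. Call it $\hat S$, and put $\hat S=1$ if there is none. Then
\[
\PP\big(S(X)=\hat S\big)\ge\PP\Big(X\in\bigcup_sE_s\Big)\ge1-\eps .
\]
The mode $S(X)$ is a function of $(\xi,Y|_{[0,1]},B|_{[0,1]})$. By the definition of $\mu$, this triple is independent of $\mc H$ given $S(Y)$. Therefore
\[
\PP\big(S(X)=\hat S\mid S(Y)\big)\le\max_s\PP\big(S(X)=s\mid S(Y)\big).
\]
Taking $\sigma(S(Y))$ to be a maximizer gives \eqref{eq:mode}.

\paragraph{Iteration.}
Define a corrected chain, starting from $\hat X_0=X_0$. Let $X_i'$ be the output for the neighbor $\hat X_{i-1}$ and the noise $(\xi_i,B_i)$. Obtain $\hat X_i$ from $X_i'$ through a maximal coupling of $\mu K$ with $\mu$, using independent randomness. Then every $\hat X_i$ has law $\mu$, and $\PP(\hat X_i\ne X_i')=\eps$.

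By \eqref{eq:mode}, with probability at least $1-2n\eps$ we have $\hat X_i=X_i'$ and $S(X_i')=\sigma(S(\hat X_{i-1}))$ for all $i\le n$. On this event the corrected chain coincides with the true one, so $S(X_n)=\sigma^n(S(X_0))$. Under $\mu\otimes\mu$, the same relation has probability $1/M$. \qed

\end{document}
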